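# Bayesian ICA with Horseshoe Sources: Posterior Limits and Exact Minimax Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horseshoe-type distributions have been proposed as source priors for Independent Component Analysis (ICA), but the available Bernstein–von Mises theory excludes the horseshoe itself, which has a pole and no mean. We find the limit of the posterior in this case. The scales of the sources are learned at rate $\sqrt N$ and their separation at rate $N\log\log N$. The separation coefficients are asymptotically independent, each with a random posterior density proportional to $\exp\{B(u)-|u|/2\}$, where $B$ is a two-sided Brownian motion. With $d$ sources, the minimax interference-to-signal ratio is asymptotic to $d(d-1)\pi^2\zeta(3)/(N\log\log N)^2$, and a posterior mean attains it. These results are special cases of a limit theorem for beta-prime scale mixtures of normals. That family has three non-regular phases, which meet at the horseshoe. In all three, posterior quantiles give asymptotically exact confidence bounds.

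## 1 Introduction

Linear ICA writes an observation as $x=As$, where $s$ has independent coordinates, and seeks the unmixing matrix $W=A^{-1}$. Datta, Ghosh and Polson (2024) propose modelling the sources by horseshoe-type Gaussian scale mixtures. Their sampler uses the hyperbolic secant law. Their theory gives a $\sqrt N$ Bernstein–von Mises theorem for known source densities with three continuous derivatives and finite variance. The horseshoe density of Carvalho, Polson and Scott (2010) has a logarithmic pole and Cauchy tails, so it meets neither condition.

We ask what the posterior of $W$ looks like when the sources really are horseshoe variables.

Two kinds of observation are then unusually informative. If source $i$ is nearly zero, the observation lies close to a hyperplane, which locates row $i$ of $W$. If source $j$ is very large, the observation points along column $j$ of $A$. For most members of the horseshoe's family, one mechanism dominates. For the horseshoe they have the same strength, and their interaction determines both the rate and the limit.

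This paper establishes four results.

1. We find the total-variation limit of the posterior for beta-prime mixtures with a sufficiently sharp peak or sufficiently heavy tails. The limit factorizes over rows when the peak dominates, over columns when the tails dominate, and over individual entries when the two balance (Theorem 1).
2. For the horseshoe, the rate is $N\log\log N$ and the limit is the one familiar from change-point problems (Corollary 2).
3. Credible intervals for scale-free functionals of $W$ have asymptotically exact coverage (Theorem 4).
4. We identify the exact minimax constant in every phase and evaluate it for the horseshoe (Theorem 5).

Section 2 sets up the model, and Section 3 describes the sources and the limiting likelihoods. Section 4 states the limit theorem, Section 5 applies it, and Section 6 discusses its scope. The proofs are in Appendix A.

### 1.1 Connections with Previous Work

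Chen and Bickel (2006) give the $\sqrt N$ efficiency theory for ICA, and Shen, Ning and Yuan (2016) obtain posterior contraction rates for the density. It is known that heavy tails permit faster rates: Shereshevski, Yeredor and Messer (2001) showed this by analysing a family of suboptimal quasi-likelihood estimators. Anderson et al. (2015) give polynomial-time algorithms for heavy-tailed sources, and Davis and Ng (2022) treat consistent separation with one source of infinite variance. To our knowledge, neither a posterior limit nor an exact minimax constant has been obtained for ICA with infinite Fisher information.

Singular location families in one dimension are classical. Cusps lead to fractional Brownian limits and power poles to Poisson limits; see Prakasa Rao (1968), Ibragimov and Has'minskii (1981, Chapter VI), Janssen and Mason (1990), and the survey by Dachian et al. (2018). Poisson limits driven by a few large regressors appear in Davis, Knight and Liu (1992). Chernozhukov and Hong (2004) prove efficiency of Bayes estimators and validity of posterior quantiles in regression models whose density jumps.

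We borrow three methods. The passage from likelihood ratios to posteriors follows Ibragimov and Has'minskii (1981, Chapter I) and Ghosal, Ghosh and Samanta (1995). The testing argument is that of Schwartz (1965). The use of Hellinger transforms follows Le Cam (1986). The new steps are the analysis of the interaction between peak and tail, and a commutator argument that splits the matrix problem into independent blocks.

## 2 Hierarchical Independent Component Analysis

### 2.1 The generative model and the likelihood

Fix $d\ge2$ and $a,b>0$. The sources $S_1,\dots,S_d$ are independent, with
$$S_k\mid\lambda_k\sim\mathcal N(0,\lambda_k),\qquad p(\lambda_k)=\frac{\lambda_k^{a-1}(1+\lambda_k)^{-a-b}}{\mathrm B(a,b)}.$$
This is the family of Armagan, Dunson and Clyde (2011), with the global scale absorbed into $W$. The horseshoe is the case $a=b=1/2$. Write $f$ for the marginal density of $S_k$. We observe independent $x^{(1)},\dots,x^{(N)}$ from
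$$p_W(x)=|\det W|\prod_{k=1}^d f\big((Wx)_k\big),\qquad W\in\mathrm{GL}(d),$$
with true value $W_0$.

If $a\le1/2$, then $f(0)=\infty$, and the likelihood is infinite whenever a row of $W$ is orthogonal to an observation. Maximum likelihood and MAP estimation are then degenerate. The posterior under a proper prior is still well defined almost surely.

### 2.2 Local coordinates for the posterior

Let $\mathcal G$ be the group of signed permutation matrices, so that $p_{gW}=p_W$ for $g\in\mathcal G$. We write $|\cdot|$ for Euclidean and Frobenius norms. Put $M(W)=gWW_0^{-1}$, with $g\in\mathcal G$ chosen to minimize $|gWW_0^{-1}-I|$. Define $\theta=(v,U)\in\mathbb R^{d^2}$ by
$$M(W)=M_N(\theta):=I+N^{-1/2}\operatorname{diag}(v)+\varepsilon_NU,$$
where $U$ has zero diagonal and $\varepsilon_N$ is specified below. The vector $v$ measures errors of scale, and $U_{ij}$ measures how much of source $j$ leaks into output $i$.

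Let $Q_N$ be the posterior law of $\theta$. Let $Z_N(\theta)$ be the likelihood ratio of $M_N(\theta)W_0$ to $W_0$.

## 3 Horseshoe-Type Source Distributions

### 3.1 Peak, tail and rate

Define the peak exponent, the tail exponent and their minimum by
$$\alpha=\max(2a,\,4a-1),\qquad\beta=2b,\qquad\gamma=\min(\alpha,\beta).$$
We consider $\gamma<2$. With $\rho=\sqrt f$, put
$$\omega(\tau)=\int\{\rho(x+\tau)-\rho(x)\}^2dx,\qquad h(\varepsilon)=\mathbb E\,\omega(\varepsilon S_1).$$
Thus $h(\varepsilon)$ is the squared Hellinger distance created by adding $\varepsilon$ times one source to another. Choose $\varepsilon_N>0$ so that
$$4N\,h(\varepsilon_N)\to1.$$
Lemma 6 gives the following rates.

| Exponents | $\varepsilon_N$ |
|---|---|
| $\alpha\ne\beta$, except $\alpha=1<\beta$ | $\asymp N^{-1/\gamma}$ |
| $\alpha=1<\beta$ | $\asymp(\log N)/N$ |
| $\alpha=\beta\neq1$ | $\asymp(N\log N)^{-1/\gamma}$ |
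| $\alpha=\beta=1$ (horseshoe) | $\sim\pi/(4N\log\log N)$ |

### 3.2 Three limiting likelihoods

For $\alpha\le\beta$, define a finite measure on $\mathbb R^{d-1}$ by
$$\sigma=\frac{\operatorname{Law}(S_2,\dots,S_d)}{\mathbb E|S_1|^\alpha}\quad(\alpha<\beta),\qquad\sigma=\sum_{j=1}^{d-1}\delta_{e_j}\quad(\alpha=\beta).$$
Each phase has a positive random field $L(u)$, $u\in\mathbb R^{d-1}$.

**Gaussian phase ($1\le\alpha\le\beta$).** Let $V(u)=\int|u\cdot y|^\alpha\sigma(dy)$. Let $B$ be the centred Gaussian field with $B(0)=0$ and $\operatorname{Var}\{B(u)-B(u')\}=V(u-u')$. Set
$$L(u)=\exp\{B(u)-V(u)/2\}.$$

**Pole phase ($\alpha\le\beta$, $\alpha<1$).** On $\mathbb R\times\mathbb R^{d-1}$, with reference measure $dx\,\sigma(dy)$, put
$$m_u(x,y)=c\,|x+u\cdot y|^{\alpha-1}.$$

**Tail phase ($\beta<\alpha$).** On $\mathbb R^{d-1}\times\mathbb R$, with Lebesgue measure, put
$$m_u(x,y)=c\,|y|^{-\beta-1}\prod_{j}f(x_j+u_jy).$$

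In the last two phases, $c$ is fixed by $\int(\sqrt{m_{e_1}}-\sqrt{m_0})^2=1/4$. The field $L(u)$ is the likelihood ratio of the Poisson process with intensity $m_u$ to that with intensity $m_0$, evaluated under $m_0$. It exists and is positive, because Poisson laws with positive intensities are equivalent when the square roots of the intensities differ by an $L^2$ function (Takahashi, 1990).

The *$k$th block* $U^{(k)}\in\mathbb R^{d-1}$ consists of the off-diagonal entries of row $k$ if $\alpha\le\beta$, and of column $k$ if $\beta<\alpha$. Let $J=\mathbb E\{1+S_1f'(S_1)/f(S_1)\}^2$. Take independent copies $L_1,\dots,L_d$ of $L$ and an independent $Y\sim\mathcal N(0,I_d)$, and set
$$Z(\theta)=\exp\Big\{\sqrt J\,v\cdot Y-\tfrac12J|v|^2\Big\}\prod_{k=1}^dL_k\big(U^{(k)}\big).$$
When $\alpha=\beta$, the form of $\sigma$ makes each $L_k$ a product of independent one-dimensional processes.

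## 4 Theoretical results

**Model and prior assumptions.**

- **(A1)** The parameters $a,b$ are known and $\gamma<2$. Equivalently, $a<3/4$ or $b<1$.
- **(P1)** The prior has a continuous probability density $\pi$ on $\mathrm{GL}(d)$, and $\pi(W_0)>0$.

Throughout, $\kappa=\gamma/2$, and $c,C$ denote positive constants that may change from line to line.

**Theorem 1 (Limit of the posterior).** *Under (A1) and (P1), $0<\int Z<\infty$ almost surely. As a random probability density in $L^1(\mathbb R^{d^2})$, $Q_N$ converges in distribution to*
$$Q(d\theta)=\frac{Z(\theta)\,d\theta}{\int Z}.$$
*Moreover, $\mathbb E\,Q_N(|\theta|>R)\le Ce^{-cR^\kappa}+Ce^{-cN}$ for all $R>0$ and all large $N$.*

For the horseshoe, $V(u)=\sum_j|u_j|$, and the theorem reads as follows.

**Corollary 2 (Horseshoe sources).** *Let $a=b=1/2$ and $\varepsilon_N=\pi/(4N\log\log N)$. Then*
$$Q=\mathcal N\big(J^{-1/2}Y,\,J^{-1}I_d\big)\otimes\bigotimes_{i\ne j}\frac{e^{B_{ij}(u)-|u|/2}\,du}{\int e^{B_{ij}(t)-|t|/2}\,dt},$$
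*where the $B_{ij}$ are two-sided standard Brownian motions, independent of each other and of $Y$.*

The Bernstein–von Mises theorem therefore holds for the scales and fails for every separation coefficient. The following lemma takes the place of local asymptotic normality.

**Lemma 3 (Local likelihood).** *Assume (A1). There is $\eta_0\in(0,1/10]$ such that, with $\Theta_N=\{\theta:|M_N(\theta)-I|\le\eta_0\}$, the following hold for large $N$ and $\theta,\theta'\in\Theta_N$.*

1. *The finite-dimensional distributions of $Z_N$ converge to those of $Z$.*
2. $\mathbb E|Z_N(\theta)-Z_N(\theta')|\le C\{(1+|\theta|)\,|\theta-\theta'|\}^{\kappa/2}$.
3. $\mathbb E\,Z_N(\theta)^{1/2}\le Ce^{-c|\theta|^\kappa}$.

To prove it, we first compute the limit for a single block (Lemma 8). We then show that different blocks draw their information from disjoint parts of the sample space. Since the corresponding matrices commute to first order, their effects on the root density must add (Lemma 10). This gives both the independence in $Z$ and the Hellinger lower bound behind part 3.

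**On the factor $\log\log N$.** For the horseshoe, $\omega(\tau)\asymp\tau/\log(1/\tau)$. Observations with $|S_j|\asymp2^{-\ell}/\varepsilon$ have probability of order $2^\ell\varepsilon$, and they shift source $i$ by about $2^{-\ell}$. They contribute about $\varepsilon/\ell$ to $h(\varepsilon)$. Summing over $\ell\le\log_2(1/\varepsilon)$ gives $\varepsilon\log\log(1/\varepsilon)$.

## 5 Applications

### 5.1 Frequentist coverage of credible intervals

Let $\varphi$ be a real function that is $C^1$ near $W_0$, has nonzero derivative at $W_0$, and is unchanged when the rows of its argument are rescaled. An example is the ratio of two loadings in one column of $A$. We evaluate $\varphi$ at the relabelled draw $M(W)W_0$.

**Theorem 4 (Coverage).** *Under (A1) and (P1), the posterior probability of $\{\varphi(M(W)W_0)\le\varphi(W_0)\}$ converges in distribution to the uniform law on $[0,1]$. Hence intervals between posterior quantiles of $\varphi$ have asymptotically exact coverage.*

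### 5.2 The minimax interference-to-signal ratio

We measure separation by the interference-to-signal ratio, capped at one:
$$\operatorname{ISR}(\hat W,W)=1\wedge\min_P\sum_{i\ne j}\left\{\frac{(P\hat WW^{-1})_{ij}}{(P\hat WW^{-1})_{ii}}\right\}^2.$$
Here $P$ ranges over permutation matrices, and a ratio with zero denominator counts as infinite.

Posterior draws must be relabelled before they are averaged. Take one posterior draw $\tilde W$ as a pivot. For each $W$, at most one $g\in\mathcal G$ satisfies $|gW\tilde W^{-1}-I|\le1/2$. Let $\hat W_N$ be the posterior mean of $gW$, conditional on such a $g$ existing.

**Theorem 5 (Exact minimax risk).** *Assume (A1), and let $\mathcal W\subset\mathrm{GL}(d)$ be compact with nonempty interior. Then*
$$\varepsilon_N^{-2}\,\inf_{\hat W}\sup_{W\in\mathcal W}\mathbb E_W\operatorname{ISR}(\hat W,W)\longrightarrow\mathbb E\Big|\int U\,dQ\Big|^2\in(0,\infty),$$
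*where the infimum is over all, possibly randomized, estimators. The estimator $\hat W_N$ attains the limit for every continuous prior density that is positive on $\mathcal W$. For horseshoe sources,*
$$\inf_{\hat W}\sup_{W\in\mathcal W}\mathbb E_W\operatorname{ISR}(\hat W,W)\sim\frac{d(d-1)\,\pi^2\zeta(3)}{(N\log\log N)^2}.$$

## 6 Discussion

In the $(\alpha,\beta)$ plane, the horseshoe is the vertex of the Gaussian phase and the only point in the closure of all three phases. A slightly stronger pole, or a slightly heavier tail, turns its Brownian limit into a Poisson one.

The results concern the noiseless model with a known source law and fixed $d$. We do not treat the quadrant $a\ge3/4$, $b\ge1$, in whose interior the Fisher information is finite. Since $\log\log N$ grows very slowly, Corollary 2 should not be read as a finite-sample approximation. Observation noise removes the pole, and it remains open how fast the noise must vanish for the Brownian limit to survive.

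## Appendix A. Additional Theoretical Results

We use Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). If $g$ is positive and continuous on $(0,1]$ and regularly varying at $0$ with index $r$, then for each $\eta>0$,
$$g(x)/g(y)\le C_\eta\max\{(x/y)^{r+\eta},(x/y)^{r-\eta}\},\qquad x,y\in(0,1].$$

Let $\xi(s)=\prod_k\rho(s_k)$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d)$. The operators $(T_Mg)(s)=|\det M|^{1/2}g(Ms)$ are unitary and strongly continuous in $M$. Put
$$\xi_M=T_M\xi,\qquad\Delta_M=\xi_M-\xi,\qquad D(M)=\|\Delta_M\|.$$
Since $T_{MM'}=T_{M'}T_M$,
$$\Delta_{MM'}=T_{M'}\Delta_M+\Delta_{M'},\qquad D(MM')\le D(M)+D(M'),\qquad\|\xi_M-\xi_{M'}\|=D(MM'^{-1}).\tag{1}$$
Also $Z_N(\theta)=\prod_n(\xi_{M_N(\theta)}/\xi)^2(W_0x^{(n)})$, so the law of $Z_N$ does not depend on $W_0$.

### A.1 One source

**Lemma 6.**

**(a)** *On $(0,\infty)$, $s^{\beta+1}f(s)$ increases to a finite limit $c_\infty$, and $-(\beta+1)\le sf'(s)/f(s)\le0$. Also $0<J<\infty$.*

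**(b)** *The functions $\omega$ and $h$ are even, nondecreasing on $[0,\infty)$ and bounded by $2$. Their square roots are subadditive.*

**(c)** *Suppose $\alpha<2$. Put $\nu(\tau)=\tau|\rho'(\tau)|$ and $\chi(x)=-\int_1^{|x|}y^{(\alpha-3)/2}dy$. If $\tau\downarrow0$ and $z_\tau\to z$, then*
$$\frac{\rho(\tau(x+z_\tau))-\rho(\tau x)}{\nu(\tau)}\to\chi(x+z)-\chi(x)\quad\text{a.e. and in }L^2(dx).\tag{2}$$
*In particular $\omega(\tau)\sim\Gamma\tau\nu(\tau)^2$, where $\Gamma=\int\{\chi(x+1)-\chi(x)\}^2dx$. This is asymptotic to a constant times $\tau^\alpha$ if $\alpha\ne1$, and to a constant times $\tau/\log(1/\tau)$ if $\alpha=1$. If instead $\alpha\ge2$, then $\omega(\tau)=O(\tau^{\alpha'})$ for every $\alpha'<2$.*

**(d)** *Under (A1), as $\varepsilon\downarrow0$,*
$$h(\varepsilon)\sim\begin{cases}\omega(\varepsilon)\,\mathbb E|S_1|^\alpha,&\alpha<\beta,\\[2pt] 2c_\infty\varepsilon^\beta\int_\varepsilon^1\omega(\tau)\tau^{-\beta-1}d\tau,&\alpha=\beta,\\[2pt] 2c_\infty\varepsilon^\beta\int_0^\infty\omega(\tau)\tau^{-\beta-1}d\tau,&\beta<\alpha.\end{cases}$$
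*Thus $h$ is regularly varying with index $\gamma$. For the horseshoe, $h(\varepsilon)\sim\pi^{-1}\varepsilon\log\log(1/\varepsilon)$.*

*Proof.* Let $c_*^{-1}=\sqrt{2\pi}\,\mathrm B(a,b)$. Substituting $\lambda=s^2/w$ in the mixture integrals for $f$ and $f'$ gives, for $s>0$,
$$f(s)=c_*s^{-2b-1}\int_0^\infty w^{b-1/2}(1+w/s^2)^{-a-b}e^{-w/2}dw,$$
$$-f'(s)=c_*s^{2a-2}\int_0^\infty w^{1/2-a}(1+s^2/w)^{-a-b}e^{-w/2}dw.$$

(a) The first formula gives the monotone limit and hence the lower bound on $sf'/f$. The second gives the upper bound. If $J$ were zero, $f$ would be proportional to $1/|s|$.

(b) We have $\omega(\tau)=2-2\int\rho(x+\tau)\rho(x)\,dx$. Since $\rho$ is a mixture of indicators of centred intervals, the integral is nonincreasing in $|\tau|$. Subadditivity is the triangle inequality in $L^2$.

(c) Let $a<3/4$. The second formula gives $-f'(s)\sim c_0s^{2a-2}$ at zero, with $c_0>0$. Hence
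$$f(s)\sim\frac{c_0s^{2a-1}}{1-2a}\ \ (a<\tfrac12),\qquad f(s)\sim c_0\log\frac1s\ \ (a=\tfrac12),\qquad f(s)\to f(0)<\infty\ \ (a>\tfrac12).$$
In each case $|\rho'|=|f'|/(2\rho)$ is regularly varying with index $(\alpha-3)/2$. Integrating $\rho'$ gives (2) for $x\notin\{0,-z\}$.

By (a), $|\rho'(s)|\le Cs^{-3/2}$ for $s\ge1$. Together with Potter's bound, this gives
$$|\rho'(\tau y)|/|\rho'(\tau)|\le C_\eta\,y^{(\alpha-3)/2}\max(y^\eta,y^{-\eta}),\qquad y>0,\ \tau\le1.$$
For small $\eta$, the integral of the right side between $|x|$ and $|x+z|$ is square integrable in $x$, because $0<\alpha<2$. Dominated convergence proves the $L^2$ statement for $z_\tau=z$, and with it the formula for $\omega$. The general case follows from $\omega(\tau|z_\tau-z|)=o(\omega(\tau))$.

If $a\ge3/4$, the inequality $\lambda^a(1+\lambda)^{-a-b}\le\lambda^{3/4}$ gives $|f'(s)|\le Cs^{-1/2}$. So $|\rho'(s)|\le C\min(s^{-1/2},s^{-3/2})\le Cs^{(\alpha'-3)/2}$ for $0<\alpha'<2$. Integrating and rescaling gives $\omega(\tau)\le C\tau^{\alpha'}$.

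(d) If $\alpha<\beta$, Potter's bound and (b) give $\omega(\varepsilon s)/\omega(\varepsilon)\le C(1+|s|^{\alpha+\eta})$, and dominated convergence applies.

If $\beta<\alpha$, substitute $\tau=\varepsilon s$ and use (a) with monotone convergence. The limit is finite by (c).

If $\alpha=\beta$, the stated integral diverges like $\log(1/\varepsilon)$, or like $\log\log(1/\varepsilon)$ when $\alpha=1$. For fixed $A$, the ranges $|s|\le A$ and $|s|\ge1/(A\varepsilon)$ contribute only $O(\varepsilon^\beta)$ to $h(\varepsilon)$. On the remaining range use (a), and then let $A\to\infty$.

For the horseshoe, the two integral formulas give $c_0=c_\infty=(2/\pi^3)^{1/2}$. Also $\Gamma=\int\log^2|1+1/x|\,dx=\pi^2$, since $\pi^{-1}\log|1+1/x|$ is the Hilbert transform of $1_{[-1,0]}$. Therefore
$$\omega(\tau)\sim\frac{\pi^2c_0\,\tau}{4\log(1/\tau)},\qquad h(\varepsilon)\sim\frac{\pi^2c_0c_\infty}{2}\,\varepsilon\log\log\frac1\varepsilon=\frac\varepsilon\pi\log\log\frac1\varepsilon.\qquad\blacksquare$$

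### A.2 One block

Fix $t_0,\dots,t_m>0$ with sum one. For $z\in[0,\infty)^{m+1}$ and $w\in\mathbb R^{m+1}$, define
$$\Psi(z)=\sum_lt_lz_l^2-\prod_lz_l^{2t_l},\qquad q(w)=\sum_{l,l'}t_lt_{l'}(w_l-w_{l'})^2.$$

**Lemma 7.** *Let $z_0>0$ and $w_l=z_l-z_0$. Then:*

1. *$\Psi(z)=q(w)+o(|w|^2)$ as $|w|/z_0\to0$.*
2. *$0\le\Psi(z)\le C|w|^2$.*
3. *For each $\eta>0$ and all $z'$ with $z_0'=z_0$, we have $|\Psi(z)-\Psi(z')|\le\eta|w|^2+C_\eta|z-z'|^2$.*

*Proof.* The function $\Psi$ is continuous and homogeneous of degree two. It is nonnegative by the AM–GM inequality. Part 1 is Taylor's formula at $(1,\dots,1)$. It gives part 2 when $|w|/z_0$ is small, and otherwise $\Psi(z)\le\sum_lt_lz_l^2\le C|w|^2$.

For part 3, normalize $|w|=1$; the case $w=0$ is part 2. There is $\delta>0$ such that $|z-z'|\le\delta$ implies $|\Psi(z)-\Psi(z')|\le\eta$. This follows from part 1 for large $z_0$ and from uniform continuity for bounded $z_0$. If $|z-z'|>\delta$, apply part 2 to both terms. $\blacksquare$

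Let $u^0=0$ and $u^1,\dots,u^m\in\mathbb R^{d-1}$. The fields of Section 3.2 satisfy
$$-\log\mathbb E\prod_lL(u^l)^{t_l}=\begin{cases}\frac14\sum_{l,l'}t_lt_{l'}V(u^l-u^{l'})&\text{in the Gaussian phase},\\[3pt]\int\Psi(\sqrt{m_{u^0}},\dots,\sqrt{m_{u^m}})&\text{in the other two phases}.\end{cases}\tag{3}$$
The first line is the Gaussian moment generating function. The second follows from the exponential formula for Poisson processes on sets of finite intensity, and then from $L^1$ martingale convergence.

Let $K_k(u)$ be the identity matrix with $u$ inserted in block $k$. Its determinant is one.

**Lemma 8.** *As $\varepsilon\downarrow0$,*
$$\frac1{4h(\varepsilon)}\int\Psi\big(\xi_{K_k(\varepsilon u^0)},\dots,\xi_{K_k(\varepsilon u^m)}\big)\to-\log\mathbb E\prod_lL(u^l)^{t_l}.$$
*In particular, $D(K_k(\varepsilon u))^2/h(\varepsilon)$ has a finite positive limit for every $u\ne0$.*

*Proof.* The last statement is the case $m=1$, $t_0=t_1=1/2$, in which $\Psi(z)=(z_1-z_0)^2/2$.

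*Columns ($\beta<\alpha$).* The integral equals $\mathbb E\,G(\varepsilon S_k)$, where
$$G(y)=\int_{\mathbb R^{d-1}}\Psi\Big(\Big(\prod_j\rho(x_j+u^l_jy)\Big)_l\Big)dx\le C\omega(y).$$
By Lemma 6(a), $\varepsilon^{-\beta}\,\mathbb E\,G(\varepsilon S_k)\to c_\infty\int G(y)|y|^{-\beta-1}dy$. Dividing by the asymptotic form of $4h$ gives (3).

*Rows ($\alpha\le\beta$).* Let $S'$ be the vector of sources other than $S_k$. The integral equals $\mathbb E\,F(\varepsilon S')$, where
$$F(y)=\int_{\mathbb R}\Psi\big((\rho(x+u^l\cdot y))_l\big)dx\le C\omega(|y|_\infty).$$
In $F(\tau y)$, replace $x$ by $\tau x$ and divide the arguments of $\Psi$ by $\nu(\tau)$. By the asymptotics of $f$ and $f'$,
$$\frac{\rho(\tau x)}{\nu(\tau)}\to\infty\quad(\alpha\ge1),\qquad\frac{\rho(\tau x)}{\nu(\tau)}\to\frac{2}{1-\alpha}|x|^{(\alpha-1)/2}\quad(\alpha<1).$$
Now use (2), parts 1 and 2 of Lemma 7, and generalized dominated convergence. They show that $F(\tau y)/\omega(\tau)\to F_*(y)$ locally uniformly, where
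$$F_*(y)=\sum_{l,l'}t_lt_{l'}|(u^l-u^{l'})\cdot y|^\alpha\qquad(\alpha\ge1),$$
$$F_*(y)=\frac{\int\Psi\big((|x+u^l\cdot y|^{(\alpha-1)/2})_l\big)dx}{\int(|x+1|^{(\alpha-1)/2}-|x|^{(\alpha-1)/2})^2dx}\qquad(\alpha<1).$$
Since $\int|y_1|^\alpha\sigma(dy)=1$, the right side of (3) equals $\frac14\int F_*\,d\sigma$ in both cases. It remains to prove that $\mathbb E\,F(\varepsilon S')/h(\varepsilon)\to\int F_*\,d\sigma$.

For $\alpha<\beta$, this is dominated convergence, as in Lemma 6(d).

For $\alpha=\beta$, the variable $|S'|_\infty$ has density asymptotic to $2(d-1)c_\infty r^{-\beta-1}$. Given $|S'|_\infty=r$, a uniformly chosen coordinate equals $\pm r$, and the others are independent draws from $f$ conditioned on $[-r,r]$. So $S'/r$ converges in law to the uniform distribution on $\{\pm e_j\}$. Since $F_*$ is even,
$$\frac{\mathbb E\big[F(\varepsilon S')\bigm||S'|_\infty=r\big]}{\omega(\varepsilon r)}\to\frac1{d-1}\sum_jF_*(e_j)\qquad\text{as }r\to\infty,\ \varepsilon r\to0.$$
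The ranges $r\le A$ and $r\ge1/(A\varepsilon)$ contribute $O(\varepsilon^\beta)=o(h(\varepsilon))$. Integrate over the remaining range, apply Lemma 6(d), and let $A\to\infty$. $\blacksquare$

### A.3 Decoupling the blocks

Write $E_{\rm d}$ and $E_{\rm o}$ for the diagonal and off-diagonal parts of a matrix $E$. Put
$$\psi_v(s)=\tfrac12\,\xi(s)\sum_kv_k\{1+s_kf'(s_k)/f(s_k)\}.$$
The terms in braces are bounded and have mean zero. Dominated convergence therefore gives, uniformly for bounded $v$ as $\delta\downarrow0$,
$$\Delta_{I+\delta\operatorname{diag}(v)}=\delta\psi_v+o(\delta)\text{ in }L^2,\qquad|\Delta_{I+\delta\operatorname{diag}(v)}|\le C\delta\,\xi,\qquad\|\psi_v\|^2=J|v|^2/4.\tag{4}$$

**Lemma 9.** *For small $E$, $D(I+E)^2\le C\{|E_{\rm d}|^2+h(|E_{\rm o}|)\}$. Consequently, if $\varepsilon\to0$, $M,M'\to I$ and $M-M'=o(\varepsilon)$, then $\|\xi_M-\xi_{M'}\|^2=o(h(\varepsilon))$.*

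*Proof.* Gaussian elimination writes $(I+E_{\rm d})^{-1}(I+E)$ as a product of $d(d-1)$ elementary shears with entries $O(|E_{\rm o}|)$ and a diagonal matrix $I+O(|E_{\rm o}|)$. An elementary shear with entry $x$ has $D^2=h(x)$. Now apply (1), (4), Lemma 6(b), and $x^2=o(h(x))$. The consequence follows from (1) and the regular variation of $h$. $\blacksquare$

**Lemma 10 (Decoupling).** *Along a sequence, let $\delta,\varepsilon\ge0$ tend to zero and let $(v_n,U_n)\to(v,U)$. Put*
$$M=I+\delta\operatorname{diag}(v_n)+\varepsilon U_n,\qquad\Delta_0=\Delta_{I+\delta\operatorname{diag}(v)},\qquad\Delta_k=\Delta_{K_k(\varepsilon U^{(k)})}.$$
*There is a sequence of partitions $\mathcal R_0,\dots,\mathcal R_d$ of $\mathbb R^d$ such that*
$$\Big\|\Delta_M-\sum_{k=0}^d\Delta_k\Big\|+\sum_{k=0}^d\big\|\Delta_k1_{\mathcal R_k^c}\big\|=o\big(\delta+\sqrt{h(\varepsilon)}\big).$$
*The same partitions can be used for finitely many choices of $(v_n,U_n)$.*

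*Proof.* The case $\varepsilon=0$ follows from (4), so assume $\varepsilon>0$. Write $h=h(\varepsilon)$ and $K_k=K_k(\varepsilon U^{(k)})$. Let $s_{-k}$ denote $s$ without its $k$th coordinate.

*Step 1: localization.* For $k\ge1$, we construct disjoint sets $\mathcal R_k$ with $\mathbb P(S\in\mathcal R_k)\to0$ and
$$\|(T_K\Delta_k)1_{\mathcal R_k^c}\|=o(\sqrt h)\quad\text{whenever }K=I+O(\varepsilon).\tag{5}$$
It suffices to find sets $\mathcal R_k'$ with $K^{-1}\mathcal R'_k\subset\mathcal R_k$ and $\|\Delta_k1_{(\mathcal R'_k)^c}\|^2=o(h)$.

For rows, take a small $\eta>0$ and set
$$\mathcal R'_k=\Big\{|s_k|\le\eta,\ \min_{j\ne k}|s_j|\ge4\eta,\ \varepsilon|s_{-k}|\le\eta^2\Big\},\qquad\mathcal R_k=\Big\{|s_k|\le2\eta,\ \min_{j\ne k}|s_j|\ge3\eta\Big\}.$$
When $\varepsilon\le\eta$, the map $K^{-1}$ moves points of $\mathcal R_k'$ by $O(\eta^2)$, which gives the inclusion. The complement of $\mathcal R_k'$ is covered by three regions.

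- On $\{\varepsilon|s_{-k}|>\eta^2\}$, the integral of $\Delta_k^2$ is at most $2\,\mathbb P(\varepsilon|S_{-k}|>\eta^2)$.
- On $\{\varepsilon|s_{-k}|\le\eta^2,\ |s_k|>\eta\}$, the shift $t=\varepsilon U^{(k)}\cdot s_{-k}$ satisfies $|t|\le\eta/2$. Hence $\int_{|x|>\eta}\{\rho(x+t)-\rho(x)\}^2dx\le t^2\int_{|x|>\eta/2}\rho'^2\le C_\eta t^2$.
- On $\{\min_{j\ne k}|s_j|<4\eta\}$, Lemma 6(b) bounds the integral by $C\sum_{i,j\ne k}\mathbb E[\omega(\varepsilon S_i);|S_j|<4\eta]\le C\,\mathbb P(|S_1|<4\eta)\,h$. Here we use independence for $i\ne j$, and Chebyshev's inequality for oppositely monotone functions for $i=j$.

The first two regions contribute at most $C_\eta\,\mathbb E\min(1,\varepsilon^2S_1^2)$. This is $O(\varepsilon^{\beta'})$ whenever $\beta'\le\beta$ and $\beta'<2$. Take $\beta'=\beta$ if $\alpha=\beta$, and $\beta'>\alpha$ otherwise. By Lemma 6(d), the contribution is $o(h)$.

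For columns, set
$$\mathcal R'_k=\{|s_k|\ge\eta/\varepsilon,\ |s_{-k}|\le1/\eta\},\qquad\mathcal R_k=\{|s_k|\ge\eta/(2\varepsilon),\ |s_k|>|s_{-k}|\}.$$
The inclusion holds for small $\eta$ and $\varepsilon\le\eta^3$. With $u=U^{(k)}$, Lemma 6(a) gives
$$\varepsilon^{-\beta}\|\Delta_k1_{(\mathcal R'_k)^c}\|^2\le c_\infty\iint_{|y|<\eta\text{ or }|x|>1/\eta}\Big\{\prod_j\rho(x_j+u_jy)-\prod_j\rho(x_j)\Big\}^2\frac{dx\,dy}{|y|^{\beta+1}}.$$
The unrestricted integral is finite, so the right side tends to zero with $\eta$.

In both cases the sets $\mathcal R_k$ are disjoint. Letting $\eta\to0$ slowly enough along the sequence gives (5) and $\mathbb P(S\in\mathcal R_k)\to0$. Let $\mathcal R_0$ be the complement of their union. By (4), $\|\Delta_01_{\mathcal R_0^c}\|=o(\delta)$.

*Step 2: commutation.* For distinct $j,k\ge1$ we have $K_kK_j-K_jK_k=O(\varepsilon^2)$. Lemma 9 and the first identity in (1) give
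$$T_{K_j}\Delta_k-\Delta_k=T_{K_k}\Delta_j-\Delta_j+o(\sqrt h)\quad\text{in }L^2.$$
By (5), the left side is $o(\sqrt h)$ outside $\mathcal R_k$, and the right side is $o(\sqrt h)$ outside $\mathcal R_j$. These two sets are disjoint, so
$$\|T_{K_j}\Delta_k-\Delta_k\|=o(\sqrt h).$$
Put $K=K_1\cdots K_d$. Iterating (1) and using unitarity gives $\Delta_K=\sum_{k\ge1}\Delta_k+o(\sqrt h)$.

*Step 3: the scales.* Let $\Lambda=I+\delta\operatorname{diag}(v_n)$. Then $M-\Lambda K=o(\varepsilon)$, so Lemma 9 and (1) give $\Delta_M=T_K\Delta_\Lambda+\Delta_K+o(\sqrt h)$. By (4) and strong continuity, $T_K\Delta_\Lambda=\delta T_K\psi_v+o(\delta)=\Delta_0+o(\delta)$. $\blacksquare$

Lemma 10 gives the converse of Lemma 9. For some $\eta_0\in(0,1/10]$,
$$D(I+E)^2\ge c\{|E_{\rm d}|^2+h(|E_{\rm o}|)\}\qquad\text{whenever }|E|\le\eta_0.\tag{6}$$
To see this, suppose that $D(I+E_n)^2/\{\delta^2+h(\varepsilon)\}\to0$ along some $E_n\to0$, where $\delta=|(E_n)_{\rm d}|$ and $\varepsilon=|(E_n)_{\rm o}|$. Pass to a subsequence along which the unit directions $v_n,U_n$ converge. Lemma 10 gives
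$$D(I+E_n)^2=\sum_{k=0}^d\|\Delta_k\|^2+o\big(\delta^2+h(\varepsilon)\big).$$
By (4) and Lemma 8, the sum is at least a positive multiple of $\delta^2+h(\varepsilon)$. This is a contradiction.

### A.4 Proof of Lemma 3

*Part 1.* Let $\theta^0=0$ and fix $\theta^1,\dots,\theta^m$. By independence of the observations,
$$\mathbb E\prod_lZ_N(\theta^l)^{t_l}=\Big\{1-\int\Psi\big((\xi_{M_N(\theta^l)})_l\big)\Big\}^N.$$
Apply Lemma 10 with $\delta=N^{-1/2}$ and $\varepsilon=\varepsilon_N$, writing $\Delta_k^l$ for the terms belonging to $\theta^l$. Each has squared norm $O(1/N)$. Use part 3 of Lemma 7 on $\mathcal R_k$ and part 2 on its complement. This gives
$$N\int\Psi\big((\xi_{M_N(\theta^l)})_l\big)=\sum_{k=0}^dN\int\Psi\big((\xi+\Delta_k^l)_l\big)+o(1).$$
By (4) and part 1 of Lemma 7, the term $k=0$ tends to $\frac J4\sum_{l,l'}t_lt_{l'}|v^l-v^{l'}|^2$. Lemma 8 gives the limits of the other terms. Hence
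$$\mathbb E\prod_lZ_N(\theta^l)^{t_l}\to\mathbb E\prod_lZ(\theta^l)^{t_l}.$$

The vectors $(Z_N(\theta^l))_{l\ge1}$ are tight, because their entries have mean one. The products are bounded in $L^{1/(1-t_0)}$ by Hölder's inequality. Every subsequential limit therefore has the same Mellin transform as $(Z(\theta^l))_{l\ge1}$ on an open set of exponents. This determines its restriction to $(0,\infty)^m$. Since $Z>0$, that restriction has mass one, and the two laws agree.

*Part 2.* We may assume $r=(1+|\theta|)|\theta-\theta'|\le1$. The matrix $M_N(\theta)^{-1}$ is bounded, and its off-diagonal part is $O(\varepsilon_N|\theta|)$. Also $\varepsilon_N=o(N^{-1/2})$. So $E=M_N(\theta')M_N(\theta)^{-1}-I$ satisfies
$$|E_{\rm d}|\le CrN^{-1/2},\qquad|E_{\rm o}|\le Cr\varepsilon_N.$$
Lemma 9 and Potter's bound give $ND(I+E)^2\le Cr^\kappa$. Finally, $\mathbb E|Z_N(\theta)-Z_N(\theta')|\le2\sqrt N\,D(I+E)$.

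*Part 3.* By (6),
$$\mathbb E\,Z_N(\theta)^{1/2}=\{1-\tfrac12D(M_N(\theta))^2\}^N\le\exp\{-c|v|^2-cNh(\varepsilon_N|U|)\}.$$
Potter's bound gives $Nh(\varepsilon_N|U|)\ge c|U|^\kappa$ for $1\le|U|\le\eta_0/\varepsilon_N$. $\blacksquare$

### A.5 Proof of Theorem 1

Let $p=d^2$ and $\bar\pi(W)=\sum_{g\in\mathcal G}\pi(gW)$. Distinct elements of $\mathcal G$ are at distance at least $2$. On $\Theta_N$, the density of $Q_N$ is therefore proportional to $Z_N(\theta)\,\bar\pi(M_N(\theta)W_0)$. The second factor is bounded on $\Theta_N$ and converges locally uniformly to $\bar\pi(W_0)>0$.

*Local tails.* For $R\ge1$, divide $\{\theta\in\Theta_N:R\le|\theta|<R+1\}$ into at most $C(R/\delta)^p$ cells of diameter at most $\delta\le1$. Let $I_R$ be the integral of $Z_N$ over this set, and let $\Sigma_R$ be a corresponding Riemann sum. Lemma 3 gives
$$\mathbb E|I_R-\Sigma_R|\le CR^p(R\delta)^{\kappa/2},\qquad\mathbb E\,\Sigma_R^{1/2}\le C(R/\delta)^pe^{-cR^\kappa}.$$
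Choose $\delta=e^{-cR^\kappa/(2p)}$ and sum over shells. With a smaller $c$, we obtain
$$\mathbb E\Big(\int_{\Theta_N\cap\{|\theta|>R\}}Z_N\Big)^{1/2}\le Ce^{-cR^\kappa}.\tag{7}$$

*The normalizing constant.* The average of $Z_N$ over $\{|\theta|\le\delta\}$ differs from $1$ by at most $C\delta^{\kappa/2}$ in mean. Markov's inequality gives
$$\mathbb P\Big(\int_{|\theta|\le1}Z_N<x\Big)\le Cx^{\kappa/(2p)}.\tag{8}$$
A probability is at most its square root. So (7) and (8) bound $\mathbb E\,Q_N(\Theta_N\cap\{|\theta|>R\})$ by $Cx^{\kappa/(2p)}+Cx^{-1/2}e^{-cR^\kappa}$. Taking $x=e^{-cR^\kappa}$ and reducing $c$ gives
$$\mathbb E\,Q_N(\Theta_N\cap\{|\theta|>R\})\le Ce^{-cR^\kappa}.\tag{9}$$

*Distant matrices.* Let $\mathcal F=\{W:|M(W)-I|>\eta_0\}$. We claim that the laws of $W_0W^{-1}S$, for $W\in\mathcal F$, avoid a weak neighbourhood of the law of $S$.

Suppose instead that $A_nS\Rightarrow S$, with $A_n=W_0W_n^{-1}$ and $W_n\in\mathcal F$. By symmetry and independence,
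$$\mathbb P(|(A_nS)_i|\ge t)\ge\tfrac12\,\mathbb P(|(A_n)_{ij}S_j|\ge t),$$
so $A_n$ is bounded. A limit point $A$ satisfies $AS\overset d=S$, and it is invertible because $S$ has a density.

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable appearing in both is Gaussian (Kagan, Linnik and Rao, 1973, Theorem 3.1.1). So each column of $A$ has exactly one nonzero entry. Equality of the marginal laws forces $A\in\mathcal G$, which contradicts $W_n\in\mathcal F$.

Apply Hoeffding's inequality to the finitely many bounded continuous functions that define the neighbourhood. This produces events $\mathcal A_N$ with $\mathbb P_{W_0}(\mathcal A_N^c)\le Ce^{-cN}$ and $\sup_{W\in\mathcal F}\mathbb P_W(\mathcal A_N)\le Ce^{-cN}$. Thus
$$\mathbb E\Big[1_{\mathcal A_N}\int_{\mathcal F}\prod_n\frac{p_W}{p_{W_0}}(x^{(n)})\,\pi(W)\,dW\Big]\le Ce^{-cN}.$$
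The same integral over all of $\mathrm{GL}(d)$ is at least $cN^{-d/2}\varepsilon_N^{d(d-1)}\int_{|\theta|\le1}Z_N$. The prefactor is only polynomially small. Using (8) with $x=e^{-cN/2}$ and reducing $c$, we get
$$\mathbb E\,Q_N(\Theta_N^c)\le Ce^{-cN}.\tag{10}$$
Together, (9) and (10) give the tail bound of the theorem.

*Convergence.* By Fatou's lemma, $Z$ inherits parts 2 and 3 of Lemma 3. It therefore has a measurable version and satisfies (7) on all of $\mathbb R^p$. In particular $0<\int Z<\infty$.

On a fixed cube, part 2 of Lemma 3 shows that $Z_N$ and $Z$ are approximated in expected $L^1$ norm, uniformly in $N$, by their step functions on a fine grid. These step functions converge in distribution by part 1. Hence $Z_N\Rightarrow Z$ in $L^1$ of the cube. By (7) and the properties of $\bar\pi$,
$$1_{\Theta_N}\,Z_N\,\bar\pi(M_N(\cdot)W_0)\Rightarrow\bar\pi(W_0)\,Z\quad\text{in }L^1(\mathbb R^p).$$
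Normalizing and using (10) completes the proof. $\blacksquare$

### A.6 Proofs of Theorems 4 and 5

Let $Q^\theta$ be the probability measure with density proportional to $Z(\theta+\cdot)$. The next lemma is the classical invariance property of flat-prior posteriors in shift experiments.

**Lemma 11.** *For every nonnegative measurable functional $\Phi$,*
$$\mathbb E\int\Phi(Q^\theta)\,Q(d\theta)=\mathbb E\,\Phi(Q).$$

*Proof.* Under the measure $Z(\theta)\,d\mathbb P$, the field $Z(\theta+\cdot)/Z(\theta)$ has the original law of $Z$. For the Gaussian factors, this follows from the Cameron–Martin formula and stationarity of increments. For the Poisson factors, the measure-preserving substitution $x\mapsto x+u\cdot y$, or $x\mapsto x+uy$, turns $m_{u+u'}$ into $m_{u'}$. Therefore
$$\mathbb E\Big[\Phi(Q^\theta)\frac{Z(\theta)}{\int Z}\Big]=\mathbb E\Big[Z(\theta)\,\Phi(Q^\theta)\frac{Z(0)}{\int Z}\Big]=\mathbb E\Big[\Phi(Q)\frac{Z(-\theta)}{\int Z}\Big].$$
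Integrate over $\theta$. $\blacksquare$

**Proof of Theorem 4.** Invariance under row scaling gives, locally uniformly in $\theta$,
$$\varphi(M_N(\theta)W_0)-\varphi(W_0)=\varepsilon_N\{\ell(U)+o(1)\},$$
where $\ell$ is a nonzero linear form. Since $Q$ has a density, Theorem 1 shows that the posterior probability converges in distribution to $Q(\ell\le0)$.

Apply Lemma 11 with $\Phi(Q)=1\{Q(\ell\le0)\le t\}$. The quantity $Q^\theta(\ell\le0)$ is the distribution function of $\ell$ under $Q$, evaluated at $\ell(U)$. By the probability integral transform, $\int\Phi(Q^\theta)\,Q(d\theta)=t$ for $t\in[0,1]$. Hence $Q(\ell\le0)$ is uniform. $\blacksquare$

**Proof of Theorem 5.** Let $\bar U=\int U\,dQ$. The bound (9) passes to $Q$, so all the moments below are finite. Lemma 11 with $\Phi(Q)=|\int U\,dQ|^2$ gives
$$\mathbb E|\bar U|^2=\mathbb E\int|U-\bar U|^2dQ>0.\tag{11}$$

*Upper bound.* In the coordinates $M$, the proof of Theorem 1 depends on $W_0$ only through the prior. So that theorem and the bounds (9) and (10) hold along any sequence of true values in $\mathcal W$.

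By (10), the event $\tilde W\in\mathcal F$ contributes $o(\varepsilon_N^2)$ to the risk. Outside this event, relabel the pivot so that $|\tilde WW_0^{-1}-I|\le\eta_0$. This does not change the loss. Since $2\eta_0/(1-\eta_0)<1/2$, every $W\notin\mathcal F$ enters the average defining $\hat W_N$, and it does so as $M(W)W_0$. Any other $W$ that enters has $gWW_0^{-1}$ bounded. Hence
$$\hat W_NW_0^{-1}=M_N(\bar\theta_N)+O\big(Q_N(\Theta_N^c)\big),$$
where $\bar\theta_N=(\bar v_N,\bar U_N)$ is the mean of $Q_N$ conditioned on $\Theta_N$.

The diameter of $\Theta_N$ is polynomial in $N$. So Theorem 1, (9) and (10) show that $\bar\theta_N$ has bounded moments of every order and that $\bar U_N\Rightarrow\bar U$. It follows that
$$\varepsilon_N^{-2}\operatorname{ISR}(\hat W_N,W_0)=|\bar U_N|^2+o_{\mathbb P}(1),$$
and that the left side is uniformly integrable. Its mean tends to $\mathbb E|\bar U|^2$, uniformly over $\mathcal W$.

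*Lower bound.* Take a continuous prior density $\pi$ supported in $\mathcal W$. The maximal risk of any estimator is at least the Bayes risk,
$$\int\pi(W_0)\,\mathbb E_{W_0}\Big[\inf_w\int\operatorname{ISR}(w,W)\,\Pi(dW\mid\text{data})\Big]dW_0.$$
Fix $W_0$ with $\pi(W_0)>0$, and fix $A>0$. We claim that
$$\varepsilon_N^{-2}\inf_w\int\operatorname{ISR}(w,W)\,\Pi(dW\mid\text{data})\ge\Phi_A(Q_N)-o(1),$$
where
$$\Phi_A(Q)=\inf_{U'}\int_{|\theta|\le A}\big(|U'-U|^2\wedge A\big)\,dQ.$$
The bound is immediate for any $w$ with $\operatorname{ISR}(w,M_N(\theta)W_0)\ge A\varepsilon_N^2$ for all $|\theta|\le A$. For any other $w$, permuting and rescaling its rows gives $wW_0^{-1}=I+\varepsilon_NU'$, where $U'$ has zero diagonal and $|U'|\le C_A$. Then
$$\varepsilon_N^{-2}\operatorname{ISR}(w,M_N(\theta)W_0)=|U'-U|^2+o(1),$$
uniformly in such $w$ and in $|\theta|\le A$. This proves the claim.

The functional $\Phi_A$ is bounded and continuous in total variation. By Theorem 1 and Fatou's lemma, the lower limit of the normalized minimax risk is at least $\mathbb E\,\Phi_A(Q)$. As $A\to\infty$, near-minimizers $U'$ stay bounded, so $\Phi_A(Q)$ increases to $\int|U-\bar U|^2dQ$. Equation (11) completes the lower bound.

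*The horseshoe constant.* Rubin and Song (1995) proved that, for a two-sided standard Brownian motion $B$,
$$\mathbb E\left(\frac{\int u\,e^{B(u)-|u|/2}du}{\int e^{B(u)-|u|/2}du}\right)^2=16\,\zeta(3).$$
By Corollary 2, $\mathbb E|\bar U|^2=16\,d(d-1)\,\zeta(3)$. Multiplying by $\varepsilon_N^2=\pi^2/(4N\log\log N)^2$ gives the stated formula. $\blacksquare$
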